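# How much of the network does a specification test need to see?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the minimax separation rate for testing a regression specification when the observations are dependent along a partly recorded network. The rate depends on the neighbourhood size, the number of missing links, and the homophily in the regressors. If linked regressors have bounded joint densities, recording the network does not improve the rate. Without this restriction, one unrecorded link per hundred observations makes testing as hard as estimation, even if no observation has more than one neighbour. Yet a vanishing fraction of the links, sampled at random with known probability, is as good as the whole network, and we find the order of the smallest such sample. The lower bounds apply to all tests and are attained, up to constants, by kernel U-statistics. Finally, we give a necessary and sufficient condition for the usual normal critical values to remain valid.

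## 1 Introduction

### 1.1 Specification tests

Let $Y_i$ be the error of a postulated regression model, let $Z_i$ be a $d$-dimensional regressor, and write $g(z)=\mathrm E[Y_i\mid Z_i=z]$. The model is correct when $g=0$. The tests of Zheng (1996) and Fan and Li (1996) reject for large values of the U-statistic

$$
S=\sum_{i\ne j}Y_iY_jK_{ij},\qquad K_{ij}=K\Big(\frac{Z_i-Z_j}{b}\Big).
$$

With $n$ independent observations and smoothness $s$, departures of $L^2$ size $n^{-2s/(4s+d)}$ can be detected (Ingster, 1993; Guerre and Lavergne, 2002). This is smaller than the error $n^{-s/(2s+d)}$ with which $g$ can be estimated (Stone, 1982).

Liu (2026) proves that the studentised version of $S$ remains standard normal under weak cross-sectional dependence. The test makes no use of the network that carries the dependence. One of the assumptions is that the regressors of different observations have bounded joint densities. This limits *homophily*, the tendency of linked units to have similar regressors. Homophily can be strong in practice. In Liu's application, for instance, the dependence is spatial and the regressor is a function of location.

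We ask how much of the network must be observed for any valid test to retain its power.

### 1.2 Incomplete networks

Our answer covers all neighbourhood sizes $o(n)$, all degrees of homophily and all numbers of missing links. For bounded neighbourhoods and unrestricted homophily, it gives the following rates.

| Links recorded | Smallest detectable departure |
|---|---|
| all but $O(n^{4s/(4s+d)})$ | $n^{-2s/(4s+d)}$ |
| all but $n/100$ | $n^{-s/(2s+d)}$ |
| none | $n^{-s/(2s+d)}$ |
| each with known probability $p\gtrsim n^{2d/(4s+d)-1}$ | $n^{-2s/(4s+d)}$ |

The thresholds in the first and last rows are sharp. Take $d=1$, $s=2$ and a network with about $n$ links. To keep the independent-data rate, a record with arbitrary omissions may miss only $O(n^{8/9})$ links. A random record need only *contain* about $n^{2/9}$.

### 1.3 Dependence and misspecification

The closest results on specification testing concern particular statistics. Fan and Li (1999) treat time series, Gupta and Qu (2024) estimate a model of the spatial covariance, and Liu (2026) allows neighbourhoods of polylogarithmic size. Shimizu (2024) shows that cluster-level regressors change the variance of kernel regression estimators.

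A second literature concerns inference with limited information on the dependence. Conley (1999) allows mismeasured distances, while Song (2016), Leung (2022) and Lunde (2027) avoid the network by resampling or subsampling. We know of no earlier minimax result for a specification test with a partly recorded network.

Our lower bounds show that hidden correlated pairs can imitate a random regression function. The underlying confusion between contagion and heterogeneity goes back to Feller (1943) and Bartlett (1964). The closest argument is that of Park and Kwon (2026), who use Gaussian pairing formulas to exchange random means for covariances in bounded groups of binary variables. Their graph is known and their target is a covariance. Here the graph is hidden, and the comparison must be accurate in groups of diverging size.

The upper bounds use Liu's classification of index vectors into connected components, together with Horvitz and Thompson (1952) weights. Such weights are also applied to sampled interference graphs in arXiv:2612.17582. For the limit theorem we use cumulants, as in Janson (1988).

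### Overview

Section 2 describes the model. Section 3 states the minimax rates, and Section 4 treats normal critical values. Section 5 concludes. All proofs are in the Appendix.

### Notations

We write $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and $\|\cdot\|$ is the norm of $L^2(\mathbb T^d)$. In terms of Fourier coefficients, $|g|_s^2=\sum_{k\in\mathbb Z^d}|k|^{2s}|\hat g_k|^2$. Total variation distance is $\mathrm{TV}$, convergence in distribution is $\rightsquigarrow$, and $(u)_k=u(u-1)\cdots(u-k+1)$. The relations $\lesssim$ and $\asymp$ hold for all large $n$, up to constants that do not depend on $n$.

## 2 Model setup

### 2.1 Dependence and homophily

We observe $X_i=(Y_i,Z_i)\in[-1,1]\times\mathbb T^d$ for $i=1,\dots,n$. The constants $d\ge1$, $s>d/2$, $L>0$ and $F\ge1$ are fixed. The integer $\eta$ and the number $\Lambda\in[1,\infty]$ may vary with $n$, subject to $2\le\eta=o(n)$.

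**Assumption 2.1.** There is a non-random graph $G$ on $\{1,\dots,n\}$ such that any two disjoint groups of observations with no link between them are independent. Each node has at most $\eta-1$ neighbours.

**Assumption 2.2.** Each $Z_i$ has a density $f_i$ with $1/F\le f_i\le F$. If $i$ and $j$ are linked, then $(Z_i,Z_j)$ has a density bounded by $\Lambda$. The second requirement is void when $\Lambda=\infty$.

**Assumption 2.3.** $\mathrm E[Y_i\mid Z_i]=g(Z_i)$ for all $i$, where $|g|_s\le L$.

The hypotheses are

$$
\mathbb H_0:\ g=0,\qquad \mathbb H_1(\rho):\ \|g\|\ge\rho .
$$

### 2.2 Examples

**Example 2.1 (Clusters).** Independent clusters of size at most $\eta$ satisfy Assumption 2.1. Suppose that each cluster picks a cell at random from a grid of mesh $\ell$, and that its members draw their regressors independently and uniformly from that cell. Then $\Lambda=\ell^{-d}$. A regressor that is constant within clusters requires $\Lambda=\infty$.

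**Example 2.2 (Unrecorded ties).** A survey may record which respondents share a household, but not which households are related. The household links then form a known subgraph of $G$.

### 2.3 Network records

Besides the sample, the analyst sees a *record* $R$, which is a subgraph of $G$. We consider two kinds.

* An **incomplete record** is any non-random subgraph that omits at most $\mu n$ links, where $0\le\mu\le\eta$. The network is known when $\mu=0$, and the record may be empty when $\mu=\eta$.
* A **sampled record** contains each link with probability $p$, independently across links and independently of the sample.

Both $\mu$ and $p$ may vary with $n$. A test is a possibly randomised function of the sample and $R$. It may use the parameters of the model, but not $G$. Its risk is the largest type I error plus the largest type II error, each taken over all admissible graphs, laws and records.

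Fix $\alpha\in(0,1)$. The minimax separation is the infimum of those $\rho$ for which some test has risk at most $\alpha$. We denote it by $\rho_{\rm inc}$ for incomplete records and by $\rho_{\rm sam}$ for sampled records.

## 3 Theoretical results

Let $K\ge0$ be bounded, symmetric and supported in $[-1/2,1/2]^d$, with $\int K=1$. We take $b<1$ and represent $Z_i-Z_j$ in that cube. Let $R_{ij}$ indicate a recorded link, and define

$$
S_R=\sum_{i\ne j}(1-R_{ij})Y_iY_jK_{ij},\qquad
S_{R,p}=\sum_{i\ne j}\Big(1-\frac{R_{ij}}p\Big)Y_iY_jK_{ij}.
$$

### 3.1 Incomplete records

**Theorem 3.1.** *Under Assumptions 2.1–2.3,*

$$
\rho_{\rm inc}^2\asymp
n^{-\frac{4s}{4s+d}}
+\min\Big\{\frac{\eta\sqrt\Lambda}{n},\Big(\frac\eta n\Big)^{\frac{4s}{4s+d}}\Big\}
+\min\Big\{\frac{\mu\Lambda}{n},\Big(\frac\mu n\Big)^{\frac{2s}{2s+d}}\Big\},
\tag{1}
$$

*where the last term is zero if $\mu=0$. The constants depend only on $(d,s,L,F,\alpha)$. A test that rejects for large values of $S_R$ attains the rate.*

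The first term is the rate for independent data. The second is the cost of dependence when the network is known, and the third is the cost of the missing links.

Comparing $\mu=0$ with $\mu=\eta$ shows that the network can be ignored without loss in rate exactly when

$$
\Lambda\lesssim 1+n^{d/(4s+d)}/\eta .
$$

This covers Liu's case of bounded $\Lambda$. There $\rho_{\rm inc}^2\asymp n^{-4s/(4s+d)}+\eta/n$, so an unobserved network costs nothing until $\eta$ exceeds $n^{d/(4s+d)}$.

When $\Lambda=\infty$, a known network gives the *testing* rate for $n/\eta$ independent observations. An unknown network gives the *estimation* rate for the same number. The former is retained exactly when $\mu/\eta\lesssim(\eta/n)^{d/(4s+d)}$.

### 3.2 Sampled records

Missing links are harmful because their total contribution to $S$ is unknown. A random sample of links estimates this total without locating most of them.

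**Theorem 3.2.** *Let Assumptions 2.1–2.3 hold with $\Lambda=\infty$, and put $q=1+pn\eta$. Then*

$$
\rho_{\rm sam}^2\asymp\Big(\frac\eta n\Big)^{\frac{4s}{4s+d}}+\Big(\frac{\eta}{n\sqrt q}\Big)^{\frac{2s}{2s+d}},
\tag{2}
$$

*with constants depending only on $(d,s,L,F,\alpha)$. The rate is attained with $S_{R,p}$ if $pn\eta\ge1$, and with $S$ otherwise.*

If the network has of order $n\eta$ links, then $pn\eta$ is the order of the expected number sampled. The sample is as good as the whole network if and only if

$$
q\gtrsim(n/\eta)^{2d/(4s+d)}.
$$

The right-hand side is $b^{-d}$ at the optimal bandwidth for a known network. Thus about one sampled link per smoothing window is necessary and sufficient.

The lower bounds in both theorems use only independent clusters, binary outcomes, and uniformly distributed, strictly exogenous regressors. Imposing these conditions would not improve the rates. Both theorems also remain true if independence in Assumption 2.1 is weakened to a $\beta$-mixing coefficient of at most $n^{-4}$, required only for groups of total size at most four (see Appendix A.2). In Liu's geometrically mixing model, this holds when nodes within distance $C\log n$ are linked and $C$ is large.

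## 4 Application: normal critical values

The tests above use conservative thresholds. In practice one would estimate the variance as for independent data and compare

$$
T_R=\frac{S_R}{\hat s},\qquad \hat s^2=2\sum_{i\ne j}(1-R_{ij})Y_i^2Y_j^2K_{ij}^2,
$$

with a normal quantile. With an empty record, this is the statistic studied by Liu. A *null sequence* is a sequence of graphs and laws satisfying Assumptions 2.1–2.3 with $g=0$ and $\mathrm E[Y_i^2\mid Z_i]\ge\underline\sigma^2$, where $\underline\sigma\in(0,1]$ is fixed.

**Theorem 4.1.** *Suppose that $b\to0$ and $\eta\le nb^d$.*

*(a) $T_R\rightsquigarrow N(0,1)$ for all null sequences and all records omitting at most $\mu n$ links if and only if*

$$
(\eta\sqrt\Lambda+\mu\Lambda)\,b^{d/2}\to0. \tag{3}
$$

*(b) $T_\varnothing\rightsquigarrow N(0,1)$ for all null sequences if and only if $\eta\Lambda b^{d/2}\to0$.*

*(c) These conditions remain sufficient when $Y_i$ is replaced by the residual $Y_i+g_0(Z_i,\gamma_0)-g_0(Z_i,\hat\gamma)$ of a parametric model $g_0$. Here we assume that $\hat\gamma-\gamma_0=O_p(\sqrt{\eta/n})$ and that the first two $\gamma$-derivatives of $g_0$ are uniformly bounded near $\gamma_0$.*

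For bounded $\Lambda$, the exact condition is $\eta^2b^d\to0$. By comparison, the proof of Liu's Theorem 4.1 uses $\eta^4b^d\to0$, among other conditions, and bounds joint densities of four regressors. That theorem allows unbounded errors and mixing, so it is not contained in ours.

## 5 Conclusion

The value of network data for a specification test depends on homophily and on how the data were collected. Under strong homophily, a small probability sample of links can give a better rate than a large record with unexplained gaps.

Our rates concern a fully specified null, bounded outcomes and known smoothness $s>d/2$. We have not determined the rates for rougher functions, or for sampled records with finite $\Lambda$.

## A Proofs

### A.1 Lemmas

Put $M=b^{-d}$ and $\lambda=\min(\Lambda,M)$, and suppose in this subsection that $\eta M\le n$. Let $\mathcal U$ be the set of ordered pairs of distinct nodes that are not linked in $G$. Then $|\mathcal U|/n^2\to1$. We study the infeasible statistic

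$$
S^\circ=\sum_{(i,j)\in\mathcal U}Y_iY_jK_{ij},
$$

which has mean zero under $\mathbb H_0$.

For $i\ne j$ and cubes $A,B$ of side $b$, the assumptions give

$$
\mathrm P(Z_i\in A)\lesssim 1/M,\qquad \mathrm P(Z_i\in A,\ Z_j\in B)\lesssim\lambda/M^2, \tag{4}
$$

$$
\mathrm EK_{ij}\lesssim1/M\ \text{ for unlinked pairs},\qquad \mathrm EK_{ij}\lesssim\lambda/M\ \text{ for linked pairs}. \tag{5}
$$

Given a vector of $l$ indices, join two positions if their indices are equal or linked. The resulting *components* carry mutually independent observations. There are $O(n^v\eta^{l-v})$ vectors with $v$ components, as in Liu (2026). To see this, choose one index in each component and add the others along a spanning tree.

**Lemma A.1.** *There are constants $c_0,C>0$ such that $Mn^{-2}\,\mathrm ES^\circ\ge c_0\|g\|^2-Cb^{2s}$ for large $n$.*

*Proof.* For $(i,j)\in\mathcal U$, the identity $2xy=x^2+y^2-(x-y)^2$ gives

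$$
\begin{aligned}
M\,\mathrm E[Y_iY_jK_{ij}]&=\iint g(z+bv)g(z)f_i(z+bv)f_j(z)K(v)\,dv\,dz\\
&\ge F^{-2}\|g\|^2-\tfrac12F^2\sup_{|v|_\infty\le1/2}\|g(\cdot+bv)-g\|^2 .
\end{aligned}
$$

Split the Fourier series at $|k|=\zeta/b$. The supremum is then at most $\pi^2d\zeta^2\|g\|^2+4(b/\zeta)^{2s}L^2$. Take $\zeta$ to be a small constant and sum over $\mathcal U$. ∎

**Lemma A.2.** *Let $U_i$ be uniformly bounded functions of $X_i$. Put $H_{ij}=U_iU_jK_{ij}$ and $\omega=\max_i\|\mathrm E[U_i\mid Z_i=\cdot\,]\|$. Then*

$$
\operatorname{Var}\sum_{\mathcal U}H_{ij}=2\sum_{\mathcal U}\mathrm EH_{ij}^2+O\Big(\frac{n^2\eta^2\lambda+n^3\eta\,\omega^2}{M^2}\Big),
$$

*and the first term is $O(n^2/M)$. The same holds with $K^2$ in place of $K$.*

*Proof.* Expand the variance into terms $\operatorname{Cov}(H_{ij},H_{kl})$. By (5), every product of two means is $O(M^{-2})$. The terms with $\{i,j\}=\{k,l\}$ therefore sum to $2\sum_{\mathcal U}\mathrm EH_{ij}^2+O(n^2/M^2)$. We classify the others by the component sizes of $(i,j,k,l)$.

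* *Size $4$.* There are $O(n\eta^3)$ terms of order $1/M$, and $n\eta^3/M\le n^2\eta^2/M^2$.
* *Sizes $(3,1)$.* Integrating out the isolated observation and applying (5) to the other factor bounds each of the $O(n^2\eta^2)$ terms by $O(M^{-2})$.
* *Sizes $(2,2)$.* Each component contains one position from each factor, and at least one component has two distinct indices. Condition on the other component. By (4), each of the $O(n^2\eta^2)$ terms is $O(\lambda/M^2)$.
* *Sizes $(2,1,1)$.* By symmetry, let $j$ and $l$ be isolated. The term equals $\operatorname{Cov}(U_ia_j(Z_i),U_ka_l(Z_k))$, where $a_j(z)=\mathrm E[U_jK((z-Z_j)/b)]$. Young's inequality gives $\|a_j\|\lesssim\omega/M$, so each of the $O(n^3\eta)$ terms is $O(\omega^2/M^2)$.
* *Sizes $(1,1,1,1)$.* These terms vanish.

Only the boundedness, symmetry and support of $K$ were used. ∎

**Lemma A.3.** *Under $\mathbb H_0$, for each fixed $k\ge2$, the $k$-th cumulant satisfies*

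$$
|\kappa_k(S^\circ)|\lesssim\Big(\frac{n\eta}{M}\Big)^k\Big(\lambda+\frac M{\eta^2}\Big).
$$

*Proof.* Expand $\kappa_k(S^\circ)$ into joint cumulants of $k$ summands. For each vector of $2k$ indices, form a multigraph $\Gamma$ whose vertices are the $v$ components. Each summand contributes an edge between the components of its two positions.

The joint cumulant vanishes if $\Gamma$ is disconnected. It also vanishes if some component is a single position. Indeed, $\mathrm E[Y_i\mid Z_i]=0$ then annihilates every mixed moment containing the corresponding summand. We may therefore assume that $\Gamma$ is connected with all degrees at least two. Hence $v\le k$ and $\Gamma$ contains a cycle, possibly a loop or a double edge.

Each term in the moment formula for the joint cumulant is the expectation of a product of the $k$ summands, with some groups of them evaluated on independent copies of the sample. Up to a constant, it is bounded by the probability that all $k$ kernel factors are nonzero. Passing to copies preserves both (4) and the independence of the components.

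Keep only the edges of one cycle and of trees attaching the remaining vertices to it. Integrating out a leaf contributes $O(1/M)$. There are two cases.

1. *The cycle is a loop, or it enters and leaves some component through distinct indices.* A loop contributes $O(1/M)$, because its two indices are unlinked. Otherwise, integrating out that component contributes $O(\lambda/M^2)$ and leaves a path. In both situations the probability is $O(\lambda M^{-v})$. There are $O(n^v\eta^{2k-v})$ index vectors.
2. *The cycle has at least two vertices and uses a repeated index at each.* Deleting one repeated position in each of two components shows that there are $O(n^v\eta^{2k-v-2})$ index vectors. A spanning tree bounds the probability by $O(M^{1-v})$.

For a given $v$, the total is of order at most $\eta^{2k}\{n/(\eta M)\}^v(\lambda+M/\eta^2)$. Since $\eta M\le n$, this is largest at $v=k$. ∎

### A.2 Upper bounds in Theorems 3.1 and 3.2

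Let $t$ denote the right-hand side of (1) or (2), and take $b=t^{1/(2s)}$. We have $t\to0$ and $t\ge\eta/n$. Since $s>d/2$, it follows that $M=t^{-d/(2s)}\le n/\eta$. Moreover, for $x\ge0$,

$$
t\ge x^{\frac{4s}{4s+d}}\ \Rightarrow\ x\sqrt M\le t,\qquad
t\ge x^{\frac{2s}{2s+d}}\ \Rightarrow\ xM\le t. \tag{6}
$$

In both theorems, therefore, $(\sqrt M+\eta\sqrt\lambda)/n\le2t$. Lemma A.2 gives

$$
Mn^{-2}\,\mathrm E|S^\circ-\mathrm ES^\circ|\lesssim t+\sqrt t\,\|g\|.
$$

For an incomplete record, $S_R-S^\circ$ is a sum over the omitted links. By (5) and (6),

$$
Mn^{-2}\,\mathrm E|S_R-S^\circ|\lesssim\mu\lambda/n\le t .
$$

For a sampled record with $pn\eta\ge1$, condition on the sample. Then $S_{R,p}-S^\circ$ is a sum of at most $n\eta$ independent centred terms, each with variance $O(1/p)$. Hence

$$
Mn^{-2}\,\mathrm E|S_{R,p}-S^\circ|\lesssim\frac M{n^2}\sqrt{\frac{n\eta}p}\lesssim\frac{M\eta}{n\sqrt q}\le t .
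$$

If $pn\eta<1$, then $q<2$ and $Mn^{-2}\,\mathrm E|S-S^\circ|\lesssim M\eta/n\lesssim t$.

Let $\hat S$ be the relevant statistic, and reject when $Mn^{-2}\hat S>At$ for a large constant $A$. By Markov's inequality, the type I error is $O(1/A)$. If $\|g\|^2\ge A^2t$, Lemma A.1 gives $Mn^{-2}\mathrm ES^\circ-At\ge c_0\|g\|^2/2$. The type II error is then of order at most $(t+\sqrt t\|g\|)/\|g\|^2=O(1/A)$. Choosing $A$ large proves both upper bounds. ∎

For the extension to mixing, note that independence entered only through expectations of bounded functions of at most four observations. Replacing their joint law by the product over components changes each expectation by $O(n^{-4})$. This adds $O(1)$ to the variance bound and $O(n^{-2})$ to the mean, both of which are negligible. Enlarging the model preserves the lower bounds.

### A.3 Lower bounds in Theorems 3.1 and 3.2

The key step compares two laws on $\{-1,1\}^u$.

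* Under $P$, choose $m$ disjoint pairs of positions uniformly at random. Given the pairs, all signs are fair, each pair has correlation $r$, and different pairs and unpaired signs are independent.
* Under $Q$, draw $\theta=\tau\xi\,\mathbb I\{|\tau\xi|\le1\}$ with $\xi\sim N(0,1)$. Given $\theta$, the signs are independent with mean $\theta$.

**Lemma A.4.** *Put $x=2rm/u$ and $y=u\tau^2$. If $0\le r\le1/4$ and $0<y\le1/4$, then, for an absolute constant $C$,*

$$
\chi^2(P\,\|\,Q)\le C\{(x-y)^2+u^{-2}\}.
$$

*Proof.* In this proof, densities and norms refer to the uniform law on $\{-1,1\}^u$. The density of $Q$ is $\varphi_Q(\epsilon)=\mathrm E\prod_a(1+\theta\epsilon_a)$. Average the products at $\theta$ and $-\theta$, and use the inequality of arithmetic and geometric means. This gives

$$
\varphi_Q\ge\mathrm E(1-\theta^2)^{u/2}\ge1-u\tau^2\ge3/4 .
$$

It therefore suffices to bound $\|\varphi_P-\varphi_Q\|^2$.

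Let $\tilde\varphi=\mathrm E\prod_a(1+\tau\xi\epsilon_a)$. For fixed $\xi$, the product has norm $(1+\tau^2\xi^2)^{u/2}\le e^{\xi^2/8}$. Thus

$$
\|\tilde\varphi-\varphi_Q\|\le\mathrm E\big[(1+e^{\xi^2/8})\,\mathbb I\{|\tau\xi|>1\}\big]\le C\tau^2\le C/u .
$$

Expand $\varphi_P$ and $\tilde\varphi$ in the orthonormal basis $\prod_{a\in A}\epsilon_a$, $A\subset\{1,\dots,u\}$. The coefficients vanish when $|A|$ is odd. When $|A|=2k$, the coefficient of $\tilde\varphi$ is $(2k-1)!!\,\tau^{2k}$. That of $\varphi_P$ is $r^k$ times the probability that $A$ is a union of pairs, namely

$$
r^k\binom mk\Big/\binom u{2k}=(2k-1)!!\,\frac{(2r)^k(m)_k}{(u)_{2k}} .
$$

Put $w_k=(u)_{2k}/u^{2k}$. Since $\binom u{2k}\{(2k-1)!!\}^2\le(u)_{2k}$, Parseval's identity gives

$$
\|\varphi_P-\tilde\varphi\|^2\le\sum_{1\le k\le u/2}w_k^{-1}\big\{(2r/u)^k(m)_k-w_ky^k\big\}^2 .
$$

We have $w_k\ge e^{-2k}$, because $(u)_{2k}^{1/(2k)}\ge(u!)^{1/u}\ge u/e$. Counting sequences with a repeated entry gives $1-w_k\le2k^2/u$ and $0\le m^k-(m)_k\le\binom k2m^{k-1}$. As $x,y\le1/4$, the expression in braces is at most $4^{1-k}(k|x-y|+k^2/u)$ in absolute value. The resulting series converges because $e^2<16$. ∎

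**Labels.** In the rest of this subsection, $M$ is a number of cells. Each of $N$ blocks receives a label $(c_a,\epsilon_a)\in\{1,\dots,M\}\times\{-1,1\}$. Let $\pi$ be a set of $m$ disjoint pairs of blocks. Each pair, and each unpaired block, picks a cell uniformly and independently, so that paired blocks share a cell. Given the cells, the signs are drawn in one of two ways.

* Under $P_\pi$, they are fair and independent, except that each pair has correlation $r$.
* Under $Q_{\pi,\theta}$, they are independent with means $\theta_{c_a}$.

Let $\bar P$ and $\bar Q$ be the laws of the labels when $\pi$ is uniform and, independently of $\pi$, the numbers $\theta_1,\dots,\theta_M$ are independent copies of the variable $\theta$ above.

**Lemma A.5.** *Put $\bar x=2rm/N$ and $\bar y=N\tau^2/M$. If $0\le r\le1/4$ and $0<\bar y\le1/8$, then, for an absolute constant $C$,*

$$
\mathrm{TV}(\bar P,\bar Q)^2\le C\{M(\bar x-\bar y)^2+M\tau^2+M^3/N^2\}.
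$$

*Proof.* Let $N_c$ and $m_c$ be the numbers of blocks and of pairs in cell $c$, and put $\nu=N/M$. Condition on all $c_a$ and all $m_c$, whose joint law is the same in the two mixtures. Every $\pi$ compatible with these values is equally likely. Hence the cells are conditionally independent, and their signs follow the laws $P$ and $Q$ with $x_c=2rm_c/N_c$ and $y_c=N_c\tau^2$.

Let $E$ be the event that $\nu/2\le N_c\le2\nu$ for every $c$. Each $N_c$ is a sum of independent variables in $[0,2]$. Chernoff's bound therefore gives $\mathrm P(E^c)\le2Me^{-\nu/16}\le CM/\nu^2$.

Next, $\operatorname{Var}N_c\le2\nu$ and $\operatorname{Var}m_c\le m/M$, so that $\mathrm E(m_c-mN_c/N)^2\le4m/M$. It follows that

$$
\mathrm E[(x_c-\bar x)^2\mathbb I_E]\le C\bar x/\nu\le C\{\tau^2+(\bar x-\bar y)^2+\nu^{-2}\},
\qquad
\mathrm E(y_c-\bar y)^2\le2\nu\tau^4\le\tau^2 .
$$

On $E$, Lemma A.4 bounds the conditional Kullback–Leibler divergence by $C\sum_c\{(x_c-y_c)^2+\nu^{-2}\}$. The inequalities of Pinsker and Jensen complete the proof. ∎

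**From labels to observations.** We use the familiar construction with disjoint bumps (Ingster, 1993). Let $M=J^d$ for an integer $J$, and divide $\mathbb T^d$ into $M$ cubes of side $1/J$. We write $M\approx x$ when $M$ is the largest $d$-th power not exceeding $x\ge1$, so that $M\ge2^{-d}x$. Fix a nonzero smooth function $\psi$, compactly supported in $(0,1)^d$, with $|\psi|\le1$. Let $\psi_c$ be its copy on cell $c$, with the same height.

Take $N=\lceil n/h\rceil$ blocks of $h$ nodes. Given the labels, generate the observations independently. For $i$ in block $a$, let $Z_i$ be uniform on cell $c_a$, and let $Y_i\in\{-1,1\}$ have conditional mean $\epsilon_a\psi_{c_a}(Z_i)$. Link all nodes in the same block or in paired blocks. The sample consists of the first $n$ nodes. Giving the analyst all $Nh$ nodes, their record and their labels can only help.

Every $Z_i$ is uniform, and linked regressors have joint density at most $M$. The regression function is zero under $P_\pi$ and equals $g_\theta=\sum_c\theta_c\psi_c$ under $Q_{\pi,\theta}$. Moreover,

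$$
\|g_\theta\|^2=\|\psi\|^2M^{-1}\sum_c\theta_c^2,\qquad |g_\theta|_s^2\lesssim M^{2s/d}\|g_\theta\|^2 .
$$

The last bound follows from scaling and disjoint supports for integer orders, and then from Hölder's inequality on the Fourier coefficients for general $s$.

Let $\delta\le1/8$ be a small constant. In each application below we shall have

$$
\tau\to0,\qquad \tau^2=O(\delta M^{-2s/d}),\qquad M=o(N^{2/3}), \tag{7}
$$

where constants in $O(\cdot)$ do not depend on $\delta$. Since $s>d/2$, condition (7) implies $M\tau^2\to0$. The last two terms in Lemma A.5 thus tend to zero.

By Markov's inequality, $|g_\theta|_s\le L$ with probability $1-O(\delta)$. By the same inequality, at least half of the cells have $|\theta_c|\ge\delta\tau$ with probability at least $1-2\delta-o(1)$.

Suppose that the joint laws of the labels and the record under the two mixtures are within $O(\delta)+o(1)$ in total variation. The observations are generated from the labels in the same way under both. Every test therefore has risk at least $1-O(\delta)-o(1)$ at separation $\delta\tau\|\psi\|/\sqrt2$. For $\delta$ fixed and small enough, this exceeds $\alpha$. The squared minimax separation is then at least a constant times $\tau^2$. It remains to choose the parameters.

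**Proof of the lower bound in Theorem 3.1.** Write $t_1,t_2,t_3$ for the terms in (1). The record consists of the links within blocks and is therefore fixed. We use repeatedly that $2d/(4s+d)<2/3$.

*The term $t_1$.* Take $h=1$, $m=r=0$, $M\approx N^{2d/(4s+d)}$ and $\tau^2=\delta\sqrt M/N$. There are no links, (7) holds, and $M(\bar x-\bar y)^2=\delta^2$. Also $\tau^2\asymp\delta t_1$.

*The term $t_2$.* Take $h=\eta$, $m=r=0$, $M\approx\min\{\Lambda,N^{2d/(4s+d)}\}$ and $\tau^2=\delta\sqrt M/N$. The record is complete and $M\le\Lambda$. Again (7) holds and $M(\bar x-\bar y)^2=\delta^2$, while $\tau^2\asymp\delta t_2$.

*The term $t_3$.* We need only consider those $n$ for which $t_3\ge t_1$, which implies $\mu\ge n^{-d/(4s+d)}$. Take

$$
h=\max\{1,\lfloor\mu/2\rfloor\},\quad m=\Big\lfloor\frac{\mu N}{8h}\Big\rfloor,\quad r=\delta,\quad
M\approx\min\Big\{\Lambda,\Big(\frac n\mu\Big)^{\frac d{2s+d}}\Big\},\quad \tau^2=\frac{2\delta mM}{N^2}.
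$$

Then $2h\le\eta$, $m\le N/2$ and $m\to\infty$. The record omits at most $mh^2\le\mu n$ links, and $M\le\Lambda$, so the model is admissible.

We have $\tau^2\asymp\delta\mu M/n\asymp\delta t_3$ and $\mu M/n\le M^{-2s/d}$. If $\mu<2$, then $N=n$ and $M\le N^{2d/(4s+d)}$. If $\mu\ge2$, then $n/\mu\le N$ and $M\le N^{d/(2s+d)}$. Thus (7) holds. Finally, $\bar x=\bar y\le\delta$, so Lemma A.5 gives $\mathrm{TV}(\bar P,\bar Q)\to0$. ∎

**Proof of the lower bound in Theorem 3.2.** The construction for $t_2$ has a fixed graph, so a sampled record carries no information. This gives the first term of (2).

For the second term we may assume $q\le(n/\eta)^{2d/(4s+d)}$, since otherwise the first is larger. Take

$$
h=\lfloor\eta/2\rfloor,\quad m=\lfloor N/2\rfloor,\quad r=\frac\delta{\sqrt q},\quad M\approx(N\sqrt q)^{\frac d{2s+d}},\quad\tau^2=\frac{rM}N .
$$

Both $q$ and $M$ are $O(N^{2d/(4s+d)})=o(N^{2/3})$. Hence (7) holds and $q\tau^2=\delta\sqrt q\,M/N\to0$. Also, $\tau^2/\delta$ has the order of the second term of (2).

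Call a pair of blocks *revealed* if a link between them is sampled. The number $k$ of revealed pairs satisfies $\mathrm Ek\le mph^2\le q$. The record has the same law under both mixtures. Given the record, the rest of $\pi$ is a uniform set of $m'=m-k$ pairs among the other $N'=N-2k$ blocks.

Consider a revealed pair in cell $c$. Relative to fair independent signs, its signs have density $1+r\epsilon\epsilon'$ under $P_\pi$, and $(1+\theta_c\epsilon)(1+\theta_c\epsilon')$ under $Q_{\pi,\theta}$. The $\chi^2$ divergence of the second law from the first is at most

$$
\tfrac43\{2\theta_c^2+(\theta_c^2-r)^2\}\le C(\theta_c^2+r^2).
$$

Given $\pi$, $\theta$ and the record, different pairs and any unpaired block are independent. By the inequalities of Pinsker and Jensen, replacing the labels of all revealed pairs by independent draws from their null law changes the alternative mixture by at most

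$$
C\sqrt{q(\tau^2+r^2)}=O(\delta)+o(1)
$$

in total variation.

After this replacement, the two mixtures differ only in the unrevealed blocks. Apply Lemma A.5 with $(N',m')$. Here $\bar y=rN'/N\le1/8$ and $2m'\in\{N'-1,N'\}$. With probability tending to one, $k\le N^{2/3}$. On this event, $N'\asymp N$ and

$$
M(\bar x-\bar y)^2\lesssim M(k+1)^2/N^2\lesssim MN^{-2/3}\to0 .
$$

The total variation between the original mixtures is therefore $O(\delta)+o(1)$. ∎

### A.4 Proof of Theorem 4.1

We return to $M=b^{-d}$ and $\lambda=\min(\Lambda,M)$. Put

$$
\sigma^2=2\sum_{\mathcal U}\mathrm E[Y_i^2Y_j^2K_{ij}^2]\asymp n^2/M .
$$

The part of $\hat s^2$ indexed by $\mathcal U$ has mean $\sigma^2$. By Lemma A.2, its variance is $O(n^3\eta/M^2)=o(\sigma^4)$. The rest of $\hat s^2$ is at most a constant times $D$, where $D=\sum K_{ij}$ is summed over ordered pairs joined by an omitted link. Since $\sigma\to\infty$,

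$$
\hat s/\sigma\to_p1\quad\text{whenever}\quad \mathrm ED=O(\sigma). \tag{8}
$$

Lemma A.3 can be written as

$$
|\kappa_k(S^\circ/\sigma)|\lesssim(\eta/\sqrt M)^{k-2}\,(1+\eta^2\lambda/M). \tag{9}
$$

**Sufficiency.** Under (3), Lemma A.2 gives $\operatorname{Var}(S^\circ/\sigma)\to1$. By (9), all higher cumulants tend to zero. Hence $S^\circ/\sigma\rightsquigarrow N(0,1)$ by the method of moments. Also $|S_R-S^\circ|\le D$ and $\mathrm ED\lesssim n\mu\lambda/M=o(\sigma)$. Together with (8), this proves sufficiency in (a). Taking $\mu=\eta$ proves it in (b).

**Estimated parameters.** Put $\Delta=\hat\gamma-\gamma_0$ and $V_i=\partial_\gamma g_0(Z_i,\gamma_0)$. The residual equals $Y_i-\Delta'V_i+O(|\Delta|^2)$, uniformly in $i$. With probability tending to one, using residuals changes $S_R$ by

$$
-2\Delta'\sum_{\mathcal U}Y_iV_jK_{ij}+O\Big(|\Delta|^2\sum_{\mathcal U}K_{ij}+D\Big).
$$

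The first sum has mean zero. Each of its coordinates is a quarter of the difference of two sums as in Lemma A.2, with $U_i$ equal to $Y_i$ plus or minus a coordinate of $V_i$. Its variance is therefore $O(n^3\eta/M^2)$. Since $\sum_{\mathcal U}K_{ij}=O_p(n^2/M)$, the change in $S_R$ is $O_p(n\eta/M)+o_p(\sigma)=o_p(\sigma)$. The change in $\hat s^2$ is $O_p(|\Delta|n^2/M)=o_p(\sigma^2)$. This proves (c).

**Necessity.** Suppose that (3) fails. Along a subsequence, for some $c_1\in(0,1)$, either

$$
\text{(i)}\ \ \eta^2\lambda\ge c_1M\qquad\text{or}\qquad\text{(ii)}\ \ \mu\lambda\ge c_1\sqrt M .
$$

Put $h=\min\{\eta,\lceil2\sqrt{M/\lambda}\,\rceil\}$, so that $h\ge2$ and $h^2\lambda\le9M$. Divide $\mathbb T^d$ into $J^d\approx\lambda$ cells, so that $Jb\le1$.

We use independent clusters of size $h$ or $1$, with all nodes in a cluster linked. Each cluster picks a uniform cell and an independent fair sign. Its members take that sign as their outcome and draw their regressors independently and uniformly from the cell. This defines a null sequence. By (9) with $h$ in place of $\eta$, the variable $S^\circ/\sigma$ has a bounded fourth moment.

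Given that $Z_i$ and $Z_j$ are drawn from the same cell, the mean of $K_{ij}$ is at least

$$
(Jb)^d\int K(v)\prod_{l=1}^d(1-Jb|v_l|)\,dv\ge2^{-d}(Jb)^d\gtrsim\lambda/M. \tag{10}
$$

*Case (i).* Take $\lfloor n/h\rfloor$ clusters of size $h$ and a complete record. Here $h^2\lambda\asymp M$. Every term in the expansion of $\mathrm E(S^\circ)^2$ is nonnegative, and those with $\{i,j\}=\{k,l\}$ sum to $\sigma^2$.

There are of order $n^2h^2$ further terms with $i\ne k$ in one cluster and $j\ne l$ in another. The two clusters share a cell with probability $J^{-d}$. By (10), each such term is at least a constant times $\lambda/M^2$. Their sum is thus at least a constant times $\sigma^2$, and $\liminf\mathrm E(S^\circ/\sigma)^2>1$. Since the fourth moment is bounded, $S^\circ/\sigma$ cannot converge to $N(0,1)$. By (8), neither can $T_R$.

*Case (ii).* Here $c_1\sqrt M/\lambda\le\min(\mu,h)$. Take an empty record and

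$$
\ell=\lfloor c_1n\sqrt M/(\lambda h^2)\rfloor\to\infty
$$

clusters of size $h$. These use at most $n$ nodes and at most $\mu n$ links. Now $S_R=S^\circ+D$, and (5) and (10) give $\mathrm ED\asymp\ell h^2\lambda/M\asymp\sigma$.

The variable $D$ is a sum of independent nonnegative terms of size $O(h^2)$. Since $h^2\le3\sqrt M\cdot n/M\lesssim\sigma$, we have $\operatorname{Var}D\lesssim h^2\,\mathrm ED\lesssim\sigma^2$. Thus $S_R/\sigma$ has a bounded second moment and a mean bounded away from zero. It cannot converge to $N(0,1)$, and by (8) neither can $T_R$.

This proves necessity in (a). If the condition in (b) fails, then case (ii) holds along a subsequence with $\mu=\eta$. Its counterexample has an empty record, which proves necessity in (b). ∎
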